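\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathbb F}
\newcommand{\x}{\mathbf x}
\newcommand{\X}{\mathbf X}
\newcommand{\T}{{\mathsf T}}
\newcommand{\GJ}{\mathrm{GJ}_N}

\title{Selecting auxiliary variables by the g-weighted variance:\\ an inconsistent BIC that beats the oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The BIC of Wang and Wang for additive model-assisted survey estimation, which is built on a g-weighted variance estimator, is studied to second order. The selected set is shown to converge in law to the maximizer of a Gaussian vector, and a necessary and sufficient condition for consistency is obtained. The condition can fail under heteroscedasticity or unequal inclusion probabilities. Exactly when it fails, the selected estimator improves on the true-model oracle, and on the Godambe--Joshi bound, by a relative amount of order $n^{-1/2}$. The constant is explicit, and the improvement holds for the design mean squared error of almost every population. The price is a first-order design bias when the selected weights are applied to other study variables. Deleting the g-weights from the criterion restores consistency. The results cover simple random, Poisson and rejective sampling, and extend to the linear regression estimator.
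\end{abstract}

\section{Introduction}

Auxiliary variables that are known throughout a finite population can be used to improve on the Horvitz--Thompson estimator of a total; see \cite{SSW92}. Under a correct working model, model-assisted estimators typically attain the Godambe--Joshi bound \cite{GJ65} to first order. Examples are the local polynomial estimator of \cite{BO00} and the spline-backfitted local linear (SBLL) estimator of Wang and Wang \cite{WW11}, which adapts the additive smoother of \cite{WY07} to surveys. When variables have to be selected, the usual benchmark is the ``oracle'' that uses exactly the variables in the regression function.

Wang and Wang select variables by a BIC in which the residual sum of squares is replaced by the g-weighted variance estimator of \cite{SSW89}. Following \cite{HY04}, they state that a population version of this criterion is consistent under simple random sampling (SRS) with variance function $\mathbf c^\T\x$. They then substitute the variance estimator for its target. However, the g-weights change with the model, and the criterion has to resolve differences that are much smaller than its own sampling error. We ask which variables the sample criterion selects, and whether the resulting estimator is worse or better than the oracle.

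Selection by an estimated mean squared error was proposed earlier by Silva and Skinner \cite{SS97} and developed by Clark and Chambers \cite{CC08}. Both found efficiency gains in simulations. Such selection can also make variance estimates too small; see \cite{SS97,S26}. For homoscedastic regression imputation, An, Dagdoug and Haziza \cite{ADH26} proved that the true model is asymptotically optimal and that consistent selection matches it. Second-order comparisons of fixed estimators are given in \cite{T14,KW26}, where the differences have relative order $n^{-1}$. Non-normal limits after selection are familiar from \cite{LP05} and, for selection on covariate imbalance, from \cite{ZD23}.

Our starting point is classical. The conditional variance of a regression estimator depends on the imbalance of the sample \cite{RC81}, the comparison of variance estimators involves the regression of squared residuals on the auxiliary variable \cite{DW87}, and g-weights were introduced in \cite{SSW89} to follow the conditional variance. As an informal illustration, let $y_i$ have constant mean and variance $x_i$, and take a simple random sample with a small sampling fraction. Given the sample, the sample mean has variance $\bar x_s/n$, while the regression estimator has variance about $(2\bar x_U-\bar x_s)/n$. Both average to $\bar x_U/n$, but the smaller of the two is $(\bar x_U-|\bar x_s-\bar x_U|)/n$. A criterion that follows the conditional variance should therefore include the useless regressor half of the time, and gain by doing so.

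We prove that the BIC of \cite{WW11} behaves in this way. We find the limit law of the selected set, the exact gain over the oracle, and the bias passed on to other study variables. The gain is of larger order than the difference between any two fixed correct models. To our knowledge these results are new even for the linear regression estimator under SRS.

Section 2 defines the model and the selection rule. Section 3 gives the assumptions and main results. Section 4 makes them explicit under SRS, Section 5 treats the linear regression estimator, and Section 6 discusses their scope. The longer proofs are in the Appendix.

\section{Superpopulation Model and Selection Rule}

A sample $s$ is drawn from $U_N=\{1,\dots,N\}$, with indicators $I_i$ and inclusion probabilities $\pi_i$ and $\pi_{ij}$, where $\pi_{ii}=\pi_i$. Put $\Delta_{ij}=\pi_{ij}-\pi_i\pi_j$ and $n=\sum_i\pi_i$. The target is $t_y=\sum_{U_N}y_i$. Under the superpopulation $\xi$, the pairs $(\x_i,\varepsilon_i)$, $i\ge1$, are independent copies of $(\X,\varepsilon)$, and
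\begin{equation}
y_i=m(\x_i)+e_i,\qquad e_i=\sigma(\x_i)\varepsilon_i,\qquad m(\x)=m_0+\sum_{\alpha=1}^d m_\alpha(x_\alpha).
\end{equation}
Here $d$ is fixed, $\X$ has density $f$ on $[0,1]^d$, $E(\varepsilon\mid\X)=0$ and $E(\varepsilon^2\mid\X)=1$. The true set of variables is $r_0=\{\alpha:m_\alpha\text{ is not constant}\}$, and the full set is $r_1=\{1,\dots,d\}$.

We condition on $\x_1,\x_2,\dots$, and all assumptions and results refer to almost every such sequence. The design may depend on the $\x_i$ but is independent of the errors. Subscripts $p$ and $\xi$ refer to the design and to the errors; without a subscript both are averaged over. For a vector $a$, or a function evaluated at the $\x_i$, write
\[
\F_Na=\frac1N\sum_{i\in U_N}a_i,\qquad \F_sa=\frac1N\sum_{i\in s}\frac{a_i}{\pi_i},\qquad D=\F_s-\F_N .
\]
For a function $\psi$ let $\F\psi=\int\psi f$ and $\|\psi\|^2=\F\psi^2$.

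We recall the estimator of \cite{WW11} for a set $r\subseteq r_1$ and responses $a\in\mathbb R^s$. The first stage is the least squares fit $Q_ra=b_0+\sum_{\alpha\in r}\tilde\phi_\alpha(x_\alpha)$ with weights $\pi_i^{-1}$, where $\tilde\phi_\alpha$ is a linear spline with $J$ interior knots and $\tilde\phi_\alpha(0)=0$. The second stage uses the local linear smoother $L_\alpha$ in $x_\alpha$, whose weights at $t$ are $\pi_i^{-1}K_h(x_{i\alpha}-t)$, with $K_h=h^{-1}K(\cdot/h)$. The fitted function and the estimated total are
\begin{align}
M_ra&=\F_sa+\sum_{\alpha\in r}L_\alpha\Big\{a-\F_sa-\sum_{\beta\in r\setminus\{\alpha\}}(\tilde\phi_\beta-\F_s\tilde\phi_\beta)\Big\},\label{M}\\
\hat t_a^{(r)}&=N(\F_sa-DM_ra)=\sum_{i\in s}g_i^{(r)}a_i/\pi_i.\label{g}
\end{align}
The last equality defines the g-weights, which do not depend on $a$. With $\hat e_i^{(r)}=y_i-(M_ry)(\x_i)$, let
\begin{equation}
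\widehat V_g^{(r)}=\sum_{i,j\in s}\frac{\Delta_{ij}}{\pi_{ij}}\,
\frac{g_i^{(r)}\hat e_i^{(r)}}{\pi_i}\,\frac{g_j^{(r)}\hat e_j^{(r)}}{\pi_j},
\qquad \mathrm{BIC}^{(r)}=\log\widehat V_g^{(r)}+\lambda_N|r|,\label{BIC}
\end{equation}
and let $\hat r$ minimize $\mathrm{BIC}^{(r)}$. Up to terms free of $r$, the criterion of \cite{WW11} is the case
\begin{equation}
\lambda_N=(J+1)\,n^{-1}\log n.\label{pen}
\end{equation}
We write $\widehat V^{(r)}$ for the variance estimator in (\ref{BIC}) with all g-weights replaced by $1$.

\medskip\noindent\textbf{Remark 1.} If a fit is undefined or a variance estimate is not positive, we set $\hat r=\emptyset$ and all estimates to zero. Reported totals and variances are truncated at $\pm N^2$. These conventions keep moments finite, and they act with probability $O(N^{-q})$ for every $q$.

\section{Properties of the Selected Estimator}

\subsection{Weighting and the Godambe--Joshi bound}

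Every design-unbiased estimator has anticipated mean squared error at least
\[
\GJ=\sum_{i\in U_N}v_{iN},\qquad v_{iN}=\sigma^2(\x_i)(\pi_i^{-1}-1);
\]
see \cite{GJ65}. Equality holds for the infeasible difference estimator $\tilde t_y=\sum_{U_N}m(\x_i)+\sum_se_i/\pi_i$. The following identity is the classical calculation for linear estimators \cite{G55}, carried out without assuming unbiasedness.

\begin{lemma}\label{id}
If the weights $w_i$ depend only on $s$ and the auxiliary variables, then
\begin{align*}
E\Big(\sum_sw_iy_i-t_y\Big)^2={}&\GJ+2E_p\Big(\sum_sw_iv_{iN}-\sum_{U_N}v_{iN}\Big)
+E_p\sum_s\sigma^2(\x_i)(w_i-\pi_i^{-1})^2\\
&+E_p\Big\{\sum_sw_im(\x_i)-\sum_{U_N}m(\x_i)\Big\}^2.
\end{align*}
\end{lemma}

\noindent\textbf{Proof.} Given $s$, the mean squared error is the squared model bias plus $\sum_{U_N}\sigma^2(\x_i)(I_iw_i-1)^2$. Write $I_iw_i-1=(I_i/\pi_i-1)+I_i(w_i-\pi_i^{-1})$ and expand. The cross term is $2\sum_sv_{iN}(w_i-\pi_i^{-1})$. Now take design expectations. \hfill$\square$

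\medskip
Such weights can therefore go below the bound only by underestimating, on average, the total of the $v_{iN}$. It turns out that (\ref{BIC}) searches for the correct model that does this most strongly.

\subsection{Assumptions}

\begin{enumerate}
\item[(A1)] The density $f$ is positive and of class $C^2$ on $[0,1]^d$.
\item[(A2)] The functions $m_\alpha$ and $\sigma^2$ are $C^2$, $\sigma\not\equiv0$, and $\sup_\x E(|\varepsilon|^q\mid\X=\x)<\infty$ for all $q$.
\item[(A3)] The knots are equally spaced, $J\asymp N^{1/4}\log N$ and $h\asymp N^{-1/5}$. The kernel is a symmetric density supported on $[-1,1]$. It is absolutely continuous on $\mathbb R$, and $K'$ has bounded variation.
\item[(A4)] For a $C^2$ function $\pi:[0,1]^d\to(0,1)$, $\max_i|\pi_i-\pi(\x_i)|=O\{(N^{-1}\log N)^{1/2}\}$.
\item[(A5)] $\max_{i\ne j}|\Delta_{ij}|=O(N^{-1})$, and $E_p\exp\{\sum_ia_i(I_i-\pi_i)\}\le\exp(C\sum_ia_i^2)$ for all $a\in\mathbb R^N$.
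\item[(A6)] For each continuous $\psi$, $\sqrt N D\psi$ converges in law to $N(0,\Gamma(\psi))$ for some $\Gamma(\psi)\ge0$. If $\psi\neq0$ and $\F\psi=0$, then for all $t>0$,
\[
\sup_{b\in\mathbb R}P_p(|\sqrt ND\psi-b|\le t)\le C_\psi(t+N^{-1/2}).
\]
\item[(A7)] $\lambda_N\to0$, $N\lambda_N/J\to\infty$, and $\sqrt N\lambda_N$ has a limit in $[0,\infty]$.
\end{enumerate}

\noindent\textbf{Remark 2.} The orders in (A3) are those of \cite{WW11}, and the quartic kernel suggested there is allowed. Given (A4), Assumptions (A5) and (A6) hold for SRS, Poisson sampling and rejective sampling; see Appendix A.5. The penalty (\ref{pen}) satisfies (A7) with $\sqrt N\lambda_N\to0$.

\subsection{Asymptotic properties of the selected estimator}

Let $P_r$ be the orthogonal projection in $L^2(f)$ onto the space $\mathcal H_r$ of additive functions of $(x_\alpha)_{\alpha\in r}$, constants included. Define
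\[
v(\x)=\sigma^2(\x)\{\pi(\x)^{-1}-1\},\qquad \bar v=\F v,\qquad
\kappa_N=\tfrac12\bar v\sqrt N\lambda_N,\qquad\kappa=\lim\kappa_N .
\]
By (A5) and (A6), the variables $\sqrt ND\psi$ converge jointly, with all moments, to a centered Gaussian process $W(\psi)$. This process is linear in $\psi$ and has variance $\Gamma(\psi)$, which is positive when $\psi\ne0$ and $\F\psi=0$.

Let $\mathcal R$ consist of the sets $r\supseteq r_0$ for which no $r'$ with $r_0\subseteq r'\subsetneq r$ has $P_{r'}v=P_rv$. Put
\begin{equation}
r^*=\arg\max_{r\in\mathcal R}\{\sqrt NDP_rv-\kappa_N|r|\},\qquad
R=\arg\max_{r\in\mathcal R}\{W(P_rv)-\kappa|r|\},\label{R}
\end{equation}
with ties broken in a fixed order and $R=r_0$ if $\kappa=\infty$. The set $r^*$ does not involve the errors.

\begin{theorem}\label{sel}
Under (A1)--(A7), $P(\hat r\ne r^*)=O(JN^{-1/2})$, and $\hat r$ converges in law to $R$. If $\kappa<\infty$, then $P(R=r)>0$ for every $r\in\mathcal R$, and $P(\hat r=r_0)\to1$ if and only if
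\begin{equation}
P_{r_1}v=P_{r_0}v.\label{cons}
\end{equation}
If (\ref{cons}) fails and $\kappa=0$, as it is for the penalty (\ref{pen}), then $\lim P(\hat r=r_0)\le1/2$.
\end{theorem}

Under SRS with $\sigma^2(\x)=c_0+\mathbf c^\T\x$, condition (\ref{cons}) fails as soon as $c_\alpha\ne0$ for some $\alpha\notin r_0$. Thus the sample criterion of \cite{WW11} can be inconsistent in the setting for which it was proposed. The condition also fails for homoscedastic errors when $\pi(\x)$ is a nonconstant function of one variable outside $r_0$.

The next theorem shows that this inconsistency improves the estimator. Let
\[
\gamma=E\,W(P_Rv),\qquad \gamma_0=E\max_{r\supseteq r_0}W(P_rv),
\]
so that $\gamma=\gamma_0$ when $\kappa=0$.

\begin{theorem}\label{mse}
Assume (A1)--(A7). Then $\gamma\ge0$, and $\gamma>0$ if and only if $\hat r$ is inconsistent.
\begin{enumerate}
\item[(i)] With $\xi$-probability $1$, and in $L^1(\xi)$,
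\[
N^{-1/2}\big\{E_p(\hat t_y^{(\hat r)}-t_y)^2-E_p(\tilde t_y-t_y)^2\big\}\longrightarrow-2\gamma .
\]
If $\hat r$ is replaced by a fixed $r\supseteq r_0$, the limit is $0$. In particular,
\[
E(\hat t_y^{(\hat r)}-t_y)^2=\GJ-2\gamma\sqrt N+o(\sqrt N),\qquad
E(\hat t_y^{(r_0)}-t_y)^2=\GJ+o(\sqrt N).
\]
\item[(ii)] Let $r'\supseteq r_0$ be chosen by any rule that uses $s$, the auxiliary variables and knowledge of the superpopulation law. Then
\[
E(\hat t_y^{(r')}-t_y)^2\ge\GJ-2\gamma_0\sqrt N+o(\sqrt N).
\]
\item[(iii)] $E\widehat V_g^{(\hat r)}=\GJ-2\gamma\sqrt N+o(\sqrt N)$, and $(\hat t_y^{(\hat r)}-t_y)/\{\widehat V_g^{(\hat r)}\}^{1/2}\to N(0,1)$ in law.
\end{enumerate}
\end{theorem}

Since $\GJ\sim N\bar v$, the relative gain has order $n^{-1/2}$. There is no conflict with \cite{GJ65}, because the estimator is not exactly design-unbiased. With the penalty (\ref{pen}), the BIC attains the bound in (ii) without knowing $m$, $\sigma$ or $r_0$. By (iii), the reduction obtained by minimizing the estimated variance is, to this order, a reduction of the true error.

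Survey weights are usually shared among study variables. Consider a second variable $z_i=\mu(\x_i)+\eta_i$, where $\mu$ is $C^2$ but need not be additive. Suppose that the triples $(\x_i,\varepsilon_i,\eta_i)$ are i.i.d., that $E(\eta\mid\X)=0$, and that all conditional moments of $\eta$ are bounded. Put $\tau^2=E[\{\pi(\X)^{-1}-1\}\eta^2]$, and let $\widehat V_{g,z}^{(r)}$ be the variance estimator in (\ref{BIC}) computed from $z$. The set $\hat r$ is still selected from $y$.

\begin{theorem}\label{other}
Under (A1)--(A7), with $\mathcal N_0$ standard normal and independent of $W$,
\[
\Big(\frac{\hat t_z^{(\hat r)}-t_z}{\sqrt N},\ \frac{\widehat V_{g,z}^{(\hat r)}}N\Big)
\stackrel d\longrightarrow
\big(W(\mu-P_R\mu)+\tau\mathcal N_0,\ \Gamma(\mu-P_R\mu)+\tau^2\big).
\]
Moreover, $N^{-1/2}E_p(\hat t_z^{(\hat r)}-t_z)\to-E\,W(P_R\mu)$ with $\xi$-probability $1$.
\end{theorem}

The limiting bias is $0$ for $\mu=m$ and $-\gamma$ for $\mu=v$. So the gain for $y$ is twice the underestimation of the total of $v$, which is the most that Lemma \ref{id} allows for the weights of $r^*$. This bias has the same order as a standard error. It can be avoided by a small change in the criterion.

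\begin{theorem}\label{fix}
Let $\check r$ minimize $\log\widehat V^{(r)}+\lambda_N|r|$. Under (A1)--(A7), $P(\check r\neq r_0)=O(N^{-q})$ for every $q$, whether or not (\ref{cons}) holds.
\end{theorem}

\section{Auxiliary Variable Selection under Simple Random Sampling}

Consider SRS with $n=\lfloor\pi_0N\rfloor$, $0<\pi_0<1$, and suppose that $X_1,\dots,X_d$ are independent. Let $\sigma_\alpha^2(x_\alpha)=E\{\sigma^2(\X)\mid X_\alpha=x_\alpha\}$, and let $\theta_\alpha$ be the coefficient of variation of $\sigma_\alpha^2(X_\alpha)$. Put $\mathcal A=\{\alpha\notin r_0:\theta_\alpha>0\}$ and $k=|\mathcal A|$.

\begin{corollary}\label{srs}
Assume (A1)--(A3) and use the penalty (\ref{pen}). With probability tending to $1$,
\[
\hat r=r_0\cup\Big\{\alpha\in\mathcal A:\ \frac1n\sum_{i\in s}\sigma_\alpha^2(x_{i\alpha})>\frac1N\sum_{i\in U_N}\sigma_\alpha^2(x_{i\alpha})\Big\}.
\]
In the limit the variables in $\mathcal A$ are selected by independent fair coins, so $P(\hat r=r_0)\to2^{-k}$. With $c_*=E|\mathcal N_0|\approx0.80$,
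\[
\frac{E(\hat t_y^{(\hat r)}-t_y)^2}{\GJ}=1-c_*\Big(\frac{1-\pi_0}n\Big)^{1/2}\sum_{\alpha\in\mathcal A}\theta_\alpha+o(n^{-1/2}).
\]
\end{corollary}

\noindent\textbf{Proof.} Put $\omega=\pi_0^{-1}-1$. Then $\Gamma(\psi)=\omega\operatorname{Var}\psi(\X)$ and $P_rv=\bar v+\omega\sum_{\alpha\in r}(\sigma_\alpha^2-\F\sigma^2)$. Hence $\mathcal R=\{r:r_0\subseteq r\subseteq r_0\cup\mathcal A\}$, and both maximizations in (\ref{R}) split over $\alpha$. The variables $W(\omega\sigma_\alpha^2)$ are independent, with standard deviations $\sqrt\omega\,\bar v\theta_\alpha$. Summing the means of their positive parts gives $2\gamma=c_*\sqrt\omega\,\bar v\sum_{\mathcal A}\theta_\alpha$. Apply Theorems \ref{sel} and \ref{mse}. \hfill$\square$

\medskip
To see the effect on a second variable, let $\X$ be uniform and $\sigma^2(\x)=\mu(\x)=\sum_{\alpha\notin r_0}x_\alpha$. Let $\eta$ be independent of $\X$ with variance $k/12$. By Theorem \ref{other}, the studentized estimator of $t_z$ converges in law to
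\[
\frac{\sum_{\alpha=1}^k\min(\mathcal N_\alpha,0)+\sqrt k\,\mathcal N_0}{\big(k+\#\{1\le\alpha\le k:\mathcal N_\alpha<0\}\big)^{1/2}},
\]
where the $\mathcal N_\alpha$ are independent standard normal variables. Divided by $\sqrt k$, this tends in probability to $-c_*/\sqrt6$ as $k\to\infty$. The limiting coverage of the usual interval for $t_z$ is therefore arbitrarily close to zero for large $k$, while the interval for $t_y$ keeps its nominal level.

\medskip\noindent\textbf{Remark 3.} All four simulation models in \cite{WW11} satisfy (\ref{cons}). Three are homoscedastic, and in the fourth the variance is additive in the variables of the mean. The good selection rates reported there agree with Theorem \ref{sel}.

\section{The Linear Regression Estimator}

The phenomenon does not depend on smoothing. In this section $\mathcal H_r$ is the space of affine functions of $(x_\alpha)_{\alpha\in r}$, $P_r$ is the projection onto it, and $M_r$ is the $\pi_i^{-1}$-weighted least squares fit in $\mathcal H_r$. Then (\ref{g}) is the generalized regression estimator.

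\begin{theorem}\label{lin}
Let $m$ be affine, and assume (A1), (A2) and (A4)--(A6). Let $0\le\lambda_N\to0$ and $\kappa_N\to\kappa\in[0,\infty]$. Suppose that either
\begin{enumerate}
\item[(a)] the functions $P_rv$, $r\supseteq r_0$, are distinct, or
\item[(b)] $\liminf N\lambda_N/\log N>0$.
\end{enumerate}
Then Theorems \ref{sel}--\ref{other} hold, with $O(JN^{-1/2})$ replaced by $o(1)$ and almost sure convergence replaced by convergence in $L^1(\xi)$.
\end{theorem}

Case (b) includes the ordinary BIC penalty $n^{-1}\log n$. Case (a) allows $\lambda_N=0$, which is direct minimization of the estimated variance in the manner of \cite{SS97}.

\section{Discussion}

The choice between $\widehat V_g$ and $\widehat V$ in a selection criterion matters, although the two are equivalent to first order. For a single total, the g-weighted criterion is asymptotically at least as good as the oracle to second order, and strictly better when (\ref{cons}) fails. For identifying variables, or for building weights for a multipurpose survey, the criterion of Theorem \ref{fix} is the safe one.

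The results are asymptotic, and we have not studied finite samples numerically. For the penalty (\ref{pen}), $\kappa_N$ has order $N^{-1/4}\log^2N$ and tends to zero very slowly, so the penalty may hide the effect at ordinary sample sizes. This is why the theorems allow a general $\kappa$. For the linear regression estimator, $\kappa_N$ has order $N^{-1/2}\log N$ under BIC and vanishes without a penalty. Growing $d$, misspecified mean functions for $y$ and clustered designs are not covered.

\section*{Appendix}
\setcounter{equation}{0}\setcounter{lemma}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelemma}{A.\arabic{lemma}}

Throughout, $N$ is large and the constants $c,C$ do not depend on $N$ or $s$. An event is \emph{negligible} if its probability is $O(N^{-q})$ for every $q$. Put $\rho=(J/N)^{1/2}$. By (A3),
\[
J^{-2}+(N^{-1}\log N)^{1/2}\le h^2\le\rho,\qquad Jh\ge N^{1/20},\qquad \sqrt J\rho\to0 .
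\]
We write $|\cdot|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The norm $\|a\|_s=(\F_sa^2)^{1/2}$ is uniformly equivalent to $N^{-1/2}|a|$ on $\mathbb R^s$. For a function of one coordinate let
\[
[\psi]=\int_0^1|\psi|+h\,\mathrm{TV}(\psi),
\]
where TV is the pointwise total variation.

\subsection*{A.1. Uniform Bounds for the Design}

By (A4) and (A5), for any fixed vector $a$,
\begin{equation}
P_p(|Da|>t)\le2\exp(-cNt^2/\F_Na^2).\label{sg}
\end{equation}
Let $\mathcal G$ be the additive spline space in all $d$ variables. For additive $\psi=\bar\psi+\sum\psi_\alpha$ with $\int_0^1\psi_\alpha=0$, comparison with Lebesgue measure gives
\begin{equation}
\|\psi\|^2\asymp\bar\psi^2+\sum_\alpha\|\psi_\alpha\|^2,\qquad\text{and}\qquad
\|\psi\|_\infty\le C\sqrt J\|\psi\|\ \text{ if }\psi\in\mathcal G.\label{eq}
\end{equation}
Thus $\mathcal H_r$ is closed and $\mathcal H_r\cap\mathcal H_{r'}=\mathcal H_{r\cap r'}$. If $\psi$ is $C^2$, so are the components of $P_r\psi=\bar\zeta+\sum_{\alpha\in r}\zeta_\alpha$. This follows from (A1) and the normal equations
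\[
\zeta_\alpha(x_\alpha)\int f\,d\x_{-\alpha}=\int\Big(\psi-\bar\zeta-\sum_{\beta\in r\setminus\{\alpha\}}\zeta_\beta\Big)f\,d\x_{-\alpha}.
\]
Let $\mathcal C$ be the finite family consisting of $1$, $P_r\psi$ and $\psi-P_r\psi$, for $r\subseteq r_1$ and $\psi\in\{m,v,\mu\}$.

\begin{lemma}\label{emp}
There is a set of samples $\Omega_N$, with negligible complement, on which the following hold for all $\chi\in\mathcal C$ and $\nu\in\{D,\F_s-\F\}$:
\begin{enumerate}
\item[(a)] $|\nu(\psi\chi)|\le C\rho\|\psi\|$ and $\frac12\|\psi\|^2\le\|\psi\|_s^2\le2\|\psi\|^2$ for all $\psi\in\mathcal G$;
\item[(b)] $|\nu(\psi\chi)|\le C\rho[\psi]$ for all functions $\psi$ of one coordinate with bounded variation;
\item[(c)] $|D1|\le h^2$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof.} Take a $1/4$-net of the unit sphere of $\mathcal G$ with at most $e^{CJ}$ points. For $\psi,\psi'$ in the net, each function $\vartheta=\psi\chi$ or $\vartheta=J^{-1/2}\psi\psi'$ satisfies $\|\vartheta\|\le C$ and $\|\vartheta\|_\infty\le C\sqrt J$. Apply Bernstein's inequality to the i.i.d.\ $\x_i$, using $J^2/N\to0$. For every $C_1$ there is $C_2$ such that
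\[
|\F_N\vartheta-\F\vartheta|\le C_2\rho,\qquad \F_N\vartheta^2\le C_2,
\]
except with probability $4e^{-C_1J}$. By a union bound and the Borel--Cantelli lemma, these inequalities eventually hold for all such $\vartheta$, for almost every sequence $(\x_i)$. Then (\ref{sg}) and another union bound give $\max|D\vartheta|\le C\rho$ outside a negligible event. The norm of a linear or bilinear form is at most twice its maximum modulus on the net. Since $\sqrt J\rho\to0$, (a) follows.

Next let $\mathcal I$ be an interval of length at most $h$, and let $\vartheta=1_{\mathcal I}(x_\alpha)\chi$. This function is bounded and $\F\vartheta^2\le Ch$. The same two inequalities give $\F_N\vartheta^2\le Ch$ and $|\F_N\vartheta-\F\vartheta|+|D\vartheta|\le2\rho h$, with failure probabilities $O(e^{-cJh})$. Apply this, as above, to the polynomially many intervals with endpoints on a grid whose mesh has order $\rho h$. The case $\chi=1$ shows that each closed grid cell has mass $O(\rho h)$ under $\F$, $\F_N$ and $\F_s$. Hence $|\nu(1_{\mathcal I}\chi)|\le C\rho h$ for all intervals of length at most $h$.

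Partition $[0,1]$ into intervals $\mathcal I$ with lengths in $[h/2,h]$. On each of them, write $\psi$ as a difference of monotone functions and integrate over their level sets, which are intervals. This gives
\[
|\nu(\psi1_{\mathcal I}\chi)|\le C\rho h\Big\{\sup_{\mathcal I}|\psi|+\mathrm{TV}_{\mathcal I}(\psi)\Big\}
\le C\rho\Big\{\int_{\mathcal I}|\psi|+h\,\mathrm{TV}_{\mathcal I}(\psi)\Big\}.
\]
Summing proves (b). Part (c) follows from (\ref{sg}). \hfill$\square$

\medskip
Note that (b) implies $\F_s|\psi|\le C[\psi]$ on $\Omega_N$.

\subsection*{A.2. The Two Smoothing Stages}

Matrix norms of $L_\alpha$ and $M_r$ refer to their fitted values on $s$.

\begin{lemma}\label{ll}
On $\Omega_N$ the smoother $L_\alpha$ is well defined, and:
\begin{enumerate}
\item[(a)] $[L_\alpha a]\le C\F_s|a|$ for all $a$, $\|L_\alpha\|_{\rm op}\le C$, and $\|L_\alpha\|_F^2+\sum_i|(L_\alpha)_{ii}|\le C/h$;
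\item[(b)] $\|L_\alpha\psi-\psi\|_\infty+[L_\alpha\psi-\psi]\le C_\psi h^2$ for each $C^2$ function $\psi$ of $x_\alpha$;
\item[(c)] $\|L_\alpha\chi\|_\infty+[L_\alpha\chi]\le C\rho$ if $\chi\in\mathcal C$ and $E\{\chi(\X)\mid X_\alpha\}=0$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof.} For $j=0,1,2$ put $k_{t,j}(x)=K_h(x-t)\{(x-t)/h\}^j$. By (A3),
\begin{equation}
[k_{t,j}]\le C,\qquad[k_{t,j}-k_{t',j}]\le C|t-t'|/h.\label{k}
\end{equation}
The matrices $(\F k_{t,j+l})_{j,l=0,1}$ are uniformly positive definite, since at least one half of the kernel window lies in $[0,1]$. By Lemma \ref{emp}(b), the matrix $(\F_sk_{t,j+l})$ differs from this by $O(\rho)$ and is Lipschitz in $t$ with constant $C/h$. The first row $(c_0(t),c_1(t))$ of its inverse is therefore bounded and Lipschitz with constant $C/h$. We have
\[
(L_\alpha a)(t)=\F_s\{\ell(t,\cdot)a\},\qquad\ell(t,x)=c_0(t)k_{t,0}(x)+c_1(t)k_{t,1}(x).
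\]
The function $\ell$ vanishes for $|x-t|\ge h$, is bounded by $C/h$, and is Lipschitz in $t$ with constant $C/h^2$. So $[\ell(\cdot,x)]\le C$. Also, the entries of $L_\alpha$ are $O\{(Nh)^{-1}\}$, and each row and column has $O(Nh)$ nonzero entries. These facts give (a).

Since $L_\alpha$ reproduces affine functions, $(L_\alpha\psi-\psi)(t)=\F_s\{\ell(t,\cdot)\psi_t\}$, where $\psi_t(x)=\psi(x)-\psi(t)-\psi'(t)(x-t)$. In the window, $|\psi_t|\le Ch^2$ and $|\partial_t\psi_t|\le Ch$. Hence $L_\alpha\psi-\psi$ is bounded by $Ch^2$ and has Lipschitz constant $Ch$, which proves (b).

In (c) we have $\F(k_{t,j}\chi)=0$. By (\ref{k}) and Lemma \ref{emp}(b), the function $t\mapsto\F_s(k_{t,j}\chi)$ is bounded by $C\rho$ and has Lipschitz constant $C\rho/h$. The same then holds for $L_\alpha\chi$. \hfill$\square$

\medskip
Put $u_r=(g_i^{(r)}-1)_{i\in s}$. By (\ref{g}),
\begin{equation}
\F_s(u_ra)=-DM_ra\qquad\text{for all }a\in\mathbb R^s.\label{dual}
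\end{equation}

\begin{lemma}\label{sb}
On $\Omega_N$, for every $r$:
\begin{enumerate}
\item[(a)] $\|M_r\|_{\rm op}\le C$ and $\|M_r\|_F^2+\sum_i|(M_r)_{ii}|\le CJ$;
\item[(b)] $\|u_r\|_s\le C\rho$ and $\max_i|u_{ri}|\le C$;
\item[(c)] for $\psi\in\{m,v,\mu\}$, $\|M_r\psi-P_r\psi\|_s\le C\delta$ and $|D(M_r\psi-P_r\psi)|\le C\rho\delta$, where $\delta=h^2$ if $\psi\in\mathcal H_r$ and $\delta=\rho$ otherwise.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof.} Write $Q_ra=\bar\phi+\sum_{\alpha\in r}\phi_\alpha$ with $\int_0^1\phi_\alpha=0$, and note that $b_0=(Q_ra)(\mathbf 0)$. We have $\F_sa=\F_sQ_ra=b_0(1+D1)+\sum\F_s\tilde\phi_\alpha$, and $L_\alpha$ reproduces constants. So (\ref{M}) becomes
\begin{equation}
M_ra=\bar\phi+\sum_{\alpha\in r}L_\alpha(\phi_\alpha+a-Q_ra)-(|r|-1)\,b_0\,D1.\label{rep}
\end{equation}
By (\ref{eq}) and Lemma \ref{emp},
\[
|\bar\phi|+\sum_\alpha\|\phi_\alpha\|_s+|b_0D1|\le C\|Q_ra\|\le C\|a\|_s.
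\]
Thus $M_r-\sum_{\alpha\in r}L_\alpha$ has bounded operator norm. It factors through $Q_r$, so its rank, squared Frobenius norm and nuclear norm are $O(J)$. With Lemma \ref{ll}(a) this proves (a).

From (\ref{rep}), Lemma \ref{emp}(b) and Lemma \ref{ll}(a), we get $|DM_ra|\le C\rho(\F_s|a|+\|Q_ra\|)$. This is at most $C\rho\|a\|_s$. Also $\|Q_ra\|_s^2=\F_s(aQ_ra)\le C\sqrt J\|Q_ra\|\,\F_s|a|$, so $|DM_ra|\le C\sqrt J\rho\,\F_s|a|$. Part (b) follows from (\ref{dual}) by duality.

For (c), take $a=\psi$, and put $\zeta=P_r\psi=\bar\zeta+\sum\zeta_\alpha$ with $\int_0^1\zeta_\alpha=0$, and $\chi=\psi-\zeta$. Since $\chi\perp\mathcal H_r$, Lemma \ref{emp}(a) gives $\|Q_r\chi\|_s^2=\F_s(\chi Q_r\chi)\le C\rho\|Q_r\chi\|$. The componentwise linear interpolant $\zeta^J$ satisfies $\|\zeta-\zeta^J\|_\infty\le CJ^{-2}$. Hence the spline $Q_r\psi-\zeta^J=Q_r\chi+Q_r(\zeta-\zeta^J)$ has norm $O(\delta)$. By (\ref{eq}),
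\[
|\bar\phi-\bar\zeta|+\sum_\alpha\|\phi_\alpha-\zeta_\alpha\|_s\le C\delta,\qquad|b_0|\le C.
\]
Now (\ref{rep}) gives
\begin{align*}
M_r\psi-\zeta={}&\bar\phi-\bar\zeta-(|r|-1)b_0D1\\
&+\sum_{\alpha\in r}\big\{L_\alpha(\phi_\alpha-\zeta_\alpha+\zeta-Q_r\psi)+(L_\alpha\zeta_\alpha-\zeta_\alpha)+L_\alpha\chi\big\}.
\end{align*}
By Lemmas \ref{emp}(c) and \ref{ll}, every term is a function of at most one coordinate for which both $\|\cdot\|_s$ and $[\cdot]$ are $O(\delta)$. Lemma \ref{emp}(b) completes the proof. \hfill$\square$

\medskip
Let $v_N=(v_{iN})$. Since $\max_i|v_{iN}-v(\x_i)|\le C\rho$, (\ref{dual}) and Lemma \ref{sb} give the key relation
\begin{equation}
\F_s(u_rv_N)=-DP_rv+O(\rho^2)\qquad\text{on }\Omega_N.\label{key}
\end{equation}

\subsection*{A.3. Expansion of the Variance Estimators}

We use Whittle's inequalities \cite{W60}. If $e$ has independent centered coordinates with uniformly bounded moments of every order, then for nonrandom $b$ and $H$, and $q\ge2$,
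\begin{equation}
\|b^\T e\|_{L^q}\le C_q|b|,\qquad\|e^\T He-E\,e^\T He\|_{L^q}\le C_q\|H\|_F.\label{wh}
\end{equation}
Let $G=\{\Delta_{ij}/(\pi_{ij}\pi_i\pi_j)\}_{i,j\in s}$ and $V^\circ=e^\T Ge$, with $e$ restricted to $s$. Then $EV^\circ=\GJ$.

\begin{lemma}\label{var}
Outside a negligible event, $V^\circ=N\{\bar v+O(\rho)\}$, and:
\begin{enumerate}
\item[(a)] for $r\supseteq r_0$, $\widehat V_g^{(r)}=V^\circ-2N\,DP_rv+O(J)$ and $\widehat V^{(r)}=V^\circ+O(J)$;
\item[(b)] for every $r$, both $\widehat V_g^{(r)}$ and $\widehat V^{(r)}$ equal $N\{\bar v+\Gamma(m-P_rm)+o(1)\}$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof.} Fix $s\in\Omega_N$. Write $G=\Lambda+A$, where $\Lambda=\operatorname{diag}\{(1-\pi_i)/\pi_i^2\}$. By (A5), $\|A\|_F\le C$, so $\|G\|_{\rm op}\le C$. The conditional mean of $V^\circ$ is $N\F_sv_N=N\{\bar v+O(\rho)\}$. By (\ref{wh}), its fluctuation is $O(\sqrt N)$ in every $L^q$. Since $N\rho/\sqrt N=\sqrt J$ grows polynomially, Markov's inequality gives the first claim.

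The vector of g-weighted residuals is $e+Be+b$, where
\[
B=\operatorname{diag}(u_r)-\operatorname{diag}(g^{(r)})M_r,\qquad b=\operatorname{diag}(g^{(r)})(m-M_rm).
\]
Put $\chi=m-P_rm$. By Lemma \ref{sb}, $\|B\|_{\rm op}\le C$ and $\|B\|_F^2+|b-\chi|^2\le CJ$. We have
\begin{equation}
\widehat V_g^{(r)}-V^\circ=e^\T(2GB+B^\T GB)e+2b^\T G(e+Be)+b^\T Gb.\label{diff}
\end{equation}
By (\ref{wh}), this differs from its conditional mean by $O(\sqrt J+|b|)$ in every $L^q$. With $\Sigma=\operatorname{diag}\{\sigma^2(\x_i)\}$,
\[
\operatorname{tr}(\Sigma\Lambda B)=N\F_s(u_rv_N)+O\Big(\sum_i|(M_r)_{ii}|\Big),
\]
while $|\operatorname{tr}(\Sigma AB)|\le C\|B\|_F$ and $|\operatorname{tr}(\Sigma B^\T GB)|\le C\|B\|_F^2$. The conditional mean of (\ref{diff}) is therefore
\[
2N\F_s(u_rv_N)+b^\T Gb+O(J).
\]
If $r\supseteq r_0$, then $\chi=0$ and $|b|^2\le CJ$. The first part of (a) follows from (\ref{key}) and Markov's inequality.

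For general $r$, the same bounds give $\widehat V_g^{(r)}=V^\circ+\chi^\T G\chi+O(N\rho)$ outside a negligible event. The design mean of $\chi^\T G\chi$ is $\operatorname{Var}_p(ND\chi)=N\{\Gamma(\chi)+o(1)\}$. Its diagonal part is linear in $\mathbf I=(I_i)$, with bounded coefficients. Its off-diagonal part is $\mathbf I^\T H\mathbf I$ for a fixed symmetric $H$ with $\|H\|_F\le C$. With $\boldsymbol\pi=(\pi_i)$,
\[
|\mathbf I^\T H\mathbf I-\boldsymbol\pi^\T H\boldsymbol\pi|\le2\sqrt N\,|H(\mathbf I-\boldsymbol\pi)|.
\]
By (A5), applied to each row of $H$, and Minkowski's inequality, the last norm is bounded in every $L^q$. So both parts fluctuate by $O(\sqrt N)$ in every $L^q$, which proves (b) for $\widehat V_g^{(r)}$. For $\widehat V^{(r)}$, replace $u_r$ by $0$ and $g^{(r)}$ by $1$ in $B$ and $b$. \hfill$\square$

\subsection*{A.4. Proofs of Theorems \ref{sel}--\ref{lin}}

\noindent\textbf{Proof of Theorem \ref{sel}.} Work outside a negligible event. If $r\not\supseteq r_0$, then $m-P_rm$ is nonzero and has mean zero, so $\Gamma(m-P_rm)>0$. By Lemma \ref{var}(b) and $\lambda_N\to0$, such a set loses to $r_0$. For $r\supseteq r_0$, Lemma \ref{var}(a) and $|DP_rv|\le C\rho$ give
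\begin{equation}
\mathrm{BIC}^{(r)}=\log V^\circ-\frac2{\bar v\sqrt N}\big\{\sqrt NDP_rv-\kappa_N|r|\big\}+O(\rho^2).\label{exp}
\end{equation}
Since $\lambda_N/\rho^2\to\infty$, a set outside $\mathcal R$ loses to a smaller set with the same projection. Hence $\hat r\in\mathcal R$.

If $P_rv=P_{r'}v$, this function lies in $\mathcal H_{r\cap r'}$ and so equals $P_{r\cap r'}v$. Distinct members of $\mathcal R$ therefore have distinct projections, all with mean $\bar v$. Let $\mathcal T_N$ be the set of samples for which the terms in braces in (\ref{exp}) differ by at most $C\sqrt N\rho^2$ for some two members of $\mathcal R$. For a large enough $C$, (\ref{exp}) and (A6) give
\begin{equation}
\{\hat r\ne r^*\}\subseteq\mathcal T_N\cup(\text{a negligible event}),\qquad P_p(\mathcal T_N)=O(JN^{-1/2}).\label{tie}
\end{equation}
If $\kappa=\infty$, tightness gives $P_p(r^*=r_0)\to1$. If $\kappa<\infty$, the limiting scores are almost surely distinct and the continuous mapping theorem applies. In both cases $r^*$, and hence $\hat r$, converges to $R$ jointly with any finite family of variables $\sqrt ND\psi$.

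Let $\kappa<\infty$ and put $\zeta_r=P_rv-P_{r_0}v$ for $r\supseteq r_0$. Since $\zeta_r\perp\zeta_{r_1}-\zeta_r$, all these points lie on the sphere in $L^2(f)$ with diameter $[0,\zeta_{r_1}]$. So for each $r\in\mathcal R$, some linear functional is strictly larger at $\zeta_r$ than at the other $\zeta_{r'}$, $r'\in\mathcal R$. A large multiple of it overcomes the penalties, and so does every nearby functional. On the span of the $\zeta_r$, $W$ is a nondegenerate Gaussian linear functional. Hence $P(R=r)>0$.

Finally, $\mathcal R=\{r_0\}$ if and only if $\zeta_{r_1}=0$. If $\zeta_{r_1}\neq0$ and $\kappa=0$, then $R=r_0$ requires $W(\zeta_{r_1})\le0$, which has probability $1/2$. \hfill$\square$

\medskip\noindent\textbf{Proof of Theorem \ref{mse}.} We have $\gamma=E\{W(P_Rv)-W(P_{r_0}v)\}$. The difference vanishes when $R=r_0$ and is almost surely positive otherwise. This proves the first assertion.

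Let $Z_i=I_i/\pi_i-1$ and $T^\circ=N^{-1/2}Z^\T e=N^{-1/2}(\tilde t_y-t_y)$. For $r\supseteq r_0$ and $s\in\Omega_N$, the untruncated error $N^{-1/2}(\hat t_y^{(r)}-t_y)$ equals
\[
T_r=T^\circ+N^{-1/2}a_r^\T e+\beta_r,\qquad a_{ri}=I_iu_{ri}/\pi_i,\qquad\beta_r=\sqrt ND(m-M_rm).
\]
Set $a_r=0$ and $\beta_r=0$ off $\Omega_N$. By Remark 1, all variables considered have polynomially bounded $L^q$ norms. Changes on negligible events therefore contribute $O(N^{-1})$ in every $L^q$, and we may work with $T_r$.

Put $\epsilon_N=\sqrt Jh^2\ge\rho$. By Lemma \ref{sb}, $|a_r|^2\le CJ$ and $|\beta_r|\le C\epsilon_N$. Thus, uniformly in $s$,
\begin{equation}
\|T^\circ\|_{L^q(\xi)}\le C_q,\qquad\|T_r-T^\circ\|_{L^q(\xi)}\le C_q\epsilon_N.\label{mom}
\end{equation}
Let $r'=r'(s)\supseteq r_0$ be any rule that does not involve the errors. Then
\[
E_p\{T_{r'}^2-(T^\circ)^2\}=2e^\T He+2b^\T e+E_p(T_{r'}-T^\circ)^2,
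\]
where $H=N^{-1}E_p(Za_{r'}^\T)$ and $b=N^{-1/2}E_p(Z\beta_{r'})$. By (A5), the covariance matrix of $Z$ has bounded operator norm. So $|E_p(Z\vartheta)|^2\le CE_p\vartheta^2$ for any scalar $\vartheta=\vartheta(s)$. Applied to $\beta_{r'}$ and to each coordinate of $a_{r'}$, this gives $|b|\le C\epsilon_N/\sqrt N$ and $\|H\|_F\le C\sqrt J/N$. Moreover, by (\ref{key}),
\[
E_\xi\,e^\T He=E_p\{1_{\Omega_N}\F_s(u_{r'}v_N)\}=-E_pDP_{r'}v+O(\rho^2).
\]
It follows from (\ref{wh}), (\ref{mom}) and Minkowski's inequality that
\begin{equation}
\big\|E_p\{T_{r'}^2-(T^\circ)^2\}+2E_pDP_{r'}v\big\|_{L^q(\xi)}\le C_q\epsilon_N^2=O(N^{-11/20}\log N).\label{main}
\end{equation}
The set $\mathcal T_N$ depends only on the sample. So (\ref{tie}), (\ref{mom}) and Minkowski's inequality give
\begin{equation}
\big\|E_p|T_{\hat r}^2-T_{r^*}^2|\big\|_{L^q(\xi)}\le C_q\epsilon_NP_p(\mathcal T_N)+O(N^{-1})=O(N^{-21/40}\log^{3/2}N).\label{swap}
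\end{equation}
After multiplication by $\sqrt N$, both bounds are $O(N^{-1/50})$, for every $q$. The corresponding remainders therefore tend to zero in $L^1(\xi)$, and almost surely by the Borel--Cantelli lemma.

By (\ref{sg}), the variables $\sqrt NDP_rv$ are uniformly integrable. Hence $\sqrt NE_pDP_{r^*}v\to\gamma$, whereas $E_pDP_rv=0$ for fixed $r$. Since $NE(T^\circ)^2=\GJ$, this proves (i). Part (ii) follows from (\ref{main}) and
\[
\sqrt NE_pDP_{r'}v\le E_p\max_{r\supseteq r_0}\sqrt NDP_rv\to\gamma_0.
\]
For (iii), Lemma \ref{var}(a) gives $E\widehat V_g^{(\hat r)}=\GJ-2NE\,DP_{\hat r}v+O(J)$. Here $J=o(\sqrt N)$ and $\sqrt NE\,DP_{\hat r}v\to\gamma$. Asymptotic normality is the case $z=y$ of Theorem \ref{other}, proved next. \hfill$\square$

\medskip\noindent\textbf{Proof of Theorem \ref{other}.} By (\ref{g}) and (\ref{dual}),
\[
\hat t_z^{(r)}-t_z=N\{D(\mu-M_r\mu)+D\eta+\F_s(u_r\eta)\}.
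\]
By Lemma \ref{sb} and (\ref{wh}), uniformly in $s\in\Omega_N$ and for each of the finitely many $r$,
\begin{equation}
N^{-1/2}(\hat t_z^{(r)}-t_z)=\sqrt ND(\mu-P_r\mu)+\sqrt ND\eta+O_{L^q(\xi)}(JN^{-1/2}).\label{z}
\end{equation}
Given $s$, $\sqrt ND\eta$ is a sum of independent centered terms with variance $N^{-1}\sum_iZ_i^2E_\xi\eta_i^2$. Since $Z_i^2$ is affine in $I_i$, this variance tends to $\tau^2$ in probability, by (A4), (A5) and the strong law. By Lyapunov's theorem, the conditional law tends to $N(0,\tau^2)$. The first term in (\ref{z}) and the set $r^*$ are functions of $s$. The limit of the error thus follows from (\ref{tie}).

The proof of Lemma \ref{var}(b) does not use additivity of the mean. For convergence in probability, it uses only boundedness of the variance function. Applied to $z$, it gives $N^{-1}\widehat V_{g,z}^{(r)}\to\tau^2+\Gamma(\mu-P_r\mu)$ for each $r$. This proves the joint limit.

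For the bias, take design expectations in (\ref{z}) at $r=\hat r$, using $E_pD\eta=E_pD\mu=0$. The remainder and the contributions of negligible events vanish almost surely, by the Borel--Cantelli lemma. On $\mathcal T_N$, replacing $\hat r$ by $r^*$ costs $O\{P_p(\mathcal T_N)^{1/2}\}$. Finally, $\sqrt NE_pDP_{r^*}\mu\to EW(P_R\mu)$ by uniform integrability. \hfill$\square$

\medskip\noindent\textbf{Proof of Theorem \ref{fix}.} Outside a negligible event, Lemma \ref{var}(b) excludes every $r\not\supseteq r_0$. For $r\supsetneq r_0$, Lemma \ref{var}(a) gives $\log\widehat V^{(r)}-\log\widehat V^{(r_0)}=O(J/N)=o(\lambda_N)$. \hfill$\square$

\medskip\noindent\textbf{Proof of Theorem \ref{lin}.} Keep $J$ and $h$ from (A3) as auxiliary sequences, and define $\mathcal C$ with the new projections. Lemma \ref{emp} is unchanged, and $\mathcal H_r\subset\mathcal G$. On $\Omega_N$, $M_r$ has bounded rank and operator norm, and $\|M_ra\|\le C\F_s|a|$. By (\ref{dual}),
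\[
\max_i|u_{ri}|\le C\delta_N,\qquad\delta_N=|D1|+\sum_\alpha|Dx_\alpha|\le C\rho.
\]
Also $M_r\psi-P_r\psi=M_r(\psi-P_r\psi)$ is affine, has norm $O(\rho)$ by Lemma \ref{emp}(a), and vanishes if $\psi\in\mathcal H_r$. So Lemma \ref{sb} holds, and with it Lemma \ref{var}. In Theorems \ref{sel}--\ref{other}, the condition $N\lambda_N/J\to\infty$ served only to exclude sets $r\supseteq r_0$ outside $\mathcal R$. In case (a) there are no such sets, and the proofs apply unchanged.

In case (b), note that $\delta_N=O(N^{-1/2})$ in every $L^q$, by (\ref{sg}). For $r\supseteq r_0$ we have $b=0$ in (\ref{diff}), $\sum_i|(M_r)_{ii}|\le C$, and $\|B\|_F^2\le C(1+N\delta_N^2)$. The calculation following (\ref{diff}) then gives
\[
\widehat V_g^{(r)}-V^\circ=-2N\,DM_rv_N+O_P(1).
\]
By (A4), (\ref{sg}) and the law of the iterated logarithm, $\|M_rv_N-P_rv\|=O_P\{(N^{-1}\log N)^{1/2}\}$. Consequently
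\[
\widehat V_g^{(r)}=V^\circ-2N\,DP_rv+O_P(\sqrt{\log N}).
\]
For two sets with the same projection, the log variances thus differ by $o_P(\lambda_N)$. Hence $P(\hat r\in\mathcal R)\to1$ and $P(\hat r\ne r^*)\to0$. Underfitting remains negligible.

Finally, $\beta_r=0$ and $T_r-T^\circ=O(N^{-1/2})$ in $L^4$ under the joint law. By H\"older's inequality,
\[
E|T_{\hat r}^2-T_{r^*}^2|\le CN^{-1/2}P(\hat r\ne r^*)^{1/2}+O(N^{-1})=o(N^{-1/2}).
\]
This replaces (\ref{swap}). In Theorem \ref{other}, exchanging $\hat r$ and $r^*$ likewise costs $o(1)$ in $L^1$. The other steps are unchanged. \hfill$\square$

\subsection*{A.5. Verification of the Design Assumptions}

Assume (A4). For Poisson sampling, (A5) is Hoeffding's lemma, and the normal limit in (A6) is Lyapunov's theorem.

Rejective sampling, which includes SRS, is Poisson sampling with parameters $p_i$ summing to $n$, conditioned on size $n$. We use three results of H\'ajek \cite{H64}, valid when $\sum\pi_i(1-\pi_i)\to\infty$. First, $\max_i|p_i-\pi_i|\to0$. Second, $\max_{i\neq j}|\Delta_{ij}|=O\{1/\sum\pi_i(1-\pi_i)\}$. Third, under a Lindeberg condition, $ND\psi$ is asymptotically normal with variance
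\[
\min_b\sum_i(\pi_i^{-1}-1)\{\psi(\x_i)-b\pi_i\}^2.
\]
Divided by $N$, this variance converges by the strong law. If the limit is positive, the Lindeberg condition holds because the summands are bounded. If it is zero, then $\sqrt ND\psi\to0$ in $L^2$, by the bound on $\Delta_{ij}$ and the identity $D\boldsymbol\pi=0$. The indicators are negatively associated \cite{JP83}, so Hoeffding's exponential bound holds for coefficients of one sign. The Cauchy--Schwarz inequality extends it to all coefficients, which gives (A5).

It remains to prove the second part of (A6). If $\psi$ is continuous, nonzero and has mean zero, there are at least $cN$ disjoint pairs of units with $\psi>c$ at one member and $\psi<-c$ at the other. Under Poisson sampling, at least $c'N$ of these pairs contain exactly one sampled unit, except with exponentially small probability. This remains true under rejective sampling, since the conditioning event has probability of order $N^{-1/2}$.

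Condition on the number sampled in each pair and on all unpaired indicators. The choices within the pairs having one sampled unit are then independent, with probabilities bounded away from $0$ and $1$. Each choice changes $ND\psi$ by at least $2c$. By the Kolmogorov--Rogozin inequality \cite{P95}, a sum of at least $c'N$ such variables falls in a given interval of length $l$ with probability at most $C(l+1)/\sqrt N$. Taking $l=2t\sqrt N$ completes the verification.

\end{document}
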